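# The complexity of Bayes strategies for Bernoulli bandits with covariates

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62L05; secondary 68Q17, 68W25, 90C39.

*Keywords and phrases:* Sequential allocation, logistic regression, approximate sufficiency, approximation scheme, exponential time hypothesis.

## SUMMARY

Each of $n$ subjects presents a covariate and is assigned to an arm. The response is Bernoulli, with logit equal to a known offset plus a linear function of $d$ unknown parameters. In general there is no sufficient statistic of fixed dimension. We take $d$ fixed, and the parameters and their coefficients bounded. The offsets, the prior and the covariate distribution are otherwise arbitrary.

We show that a strategy remembering $O(\log n+\log^{d+1}(1/\varepsilon))$ bits has Bayes regret at most $1+\varepsilon$ times the minimum, plus $1/n$. For finitely supported distributions, such a strategy and an equally accurate estimate of the minimum can be computed in time $\exp\{O(\log^{d+1}(1/\varepsilon))\}$ times a polynomial in $n$ and the input length.

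This dependence on $\varepsilon$ is nearly optimal. If $d\ge3$ and the parameter bound is at least 20, then under the exponential time hypothesis the exponent $d+1$ cannot be lowered below $d-1$, even with two arms of which one is known. In Clayton's one-parameter model, computing the optimal worth to high precision is #P-hard.

## 1. Introduction

In a bandit problem, subjects arrive one at a time. Each is assigned to one of several treatments, or arms, whose merits are learned from the responses. Suppose that responses are Bernoulli and that we wish to maximize the expected number of successes among $n$ subjects. If the subjects are alike, the past matters only through counts of successes and failures. For a fixed number of arms, backward induction then finds a Bayes strategy in polynomially many steps (see Bradt, Johnson and Karlin, 1956).

Clayton (1987) allowed the subjects to differ. Put $F(u)=e^u/(1+e^u)$. In his model a subject with covariate $s$ succeeds with probability $F(\alpha+s)$ on arm 1 and $F(c+s)$ on arm 2, where $c$ is known and $\alpha$ has a prior distribution. The posterior now depends on every covariate value at which arm 1 has been tried. Clayton pointed out that the state space is in effect infinite dimensional, so that optimal strategies are hard to find unless $n$ is small or the covariate takes few values. With normal responses the log likelihood is quadratic, and this obstacle does not arise. Our purpose is to determine how large the obstacle is.

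We use a model that allows several arms and parameters. The parameter $\theta$ lies in $\Theta=\{\theta\in\mathbb R^d:|\theta|\le B\}$, where $B\ge1$, and has prior $R$. The covariates $S_1,S_2,\dots$ are i.i.d. with known distribution $G$, independent of $\theta$, and $S_t$ is seen just before the $t$th selection. At covariate value $s$ finitely many arms are available. Arm $a$ has a *design point* $x(s,a)=(c,z)$, with offset $c\in\mathbb R$ and $|z|\le1$, and succeeds with probability
$$\rho(s,a,\theta)=F(c+z\cdot\theta).$$
An arm with $z=0$ is *known*. Clayton's model, with a prior of bounded support, is the case $d=1$ with design points $(s,1)$ and $(c+s,0)$. His extension to an unknown slope is, for bounded covariates, a case with $d=2$.

Let $\ell(s,a,\theta)=\max_{a'}\rho(s,a',\theta)-\rho(s,a,\theta)$. The *regret* of a strategy $\tau$ that selects $a_1,\dots,a_n$ is
$$r(\tau)=\int E_\theta\sum_{t=1}^n\ell(S_t,a_t,\theta)\,R(d\theta).$$
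Its minimum $r^*$ is the amount by which the optimal worth $W_n$ falls short of the worth attainable when $\theta$ is known. Regret is often of far smaller order than $n$ (Lai, 1987), so we measure error relative to $r^*$ rather than $W_n$. For $n\ge2$ and $0<\varepsilon\le\frac12$, a strategy $\tau$ or an estimate $\hat r$ has *accuracy* $\varepsilon$ if, respectively,
$$r(\tau)\le(1+\varepsilon)r^*+1/n,\qquad|\hat r-r^*|\le\varepsilon r^*+1/n .$$
For computational statements, an *instance* lists finitely supported $R$ and $G$ and all design points as rational numbers. Its length in bits is $N$. Throughout, $d$ and $B$ are fixed, and $C$ denotes constants that depend only on them.

We prove the following.

1. For every $R$ and $G$, accuracy $\varepsilon$ is attained with $C\{\log n+\log^{d+1}(1/\varepsilon)\}$ bits of memory. The statistic that is remembered does not depend on $R$ or $G$.
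2. For every instance, a strategy and an estimate of accuracy $\varepsilon$ can be computed in time $(Nn)^C\exp\{C\log^{d+1}(1/\varepsilon)\}$.
3. In Clayton's model, computing $W_n$ to high precision is #P-hard.
4. Let $d\ge3$ and $B\ge20$, and assume the exponential time hypothesis. For estimating $r^*$, the exponent in 2 cannot be less than $d-1$, even with two arms of which one is known. In particular, no algorithm is polynomial in $N$, $n$ and $1/\varepsilon$. The hard instances have large negative offsets, that is, rare successes.

Earlier work on covariate bandits has mostly avoided the exact Bayes problem. Woodroofe (1979) and Sarkar (1991) give conditions under which the myopic rule is asymptotically optimal for a fixed prior. Goldenshluger and Zeevi (2009), Bastani, Bayati and Khosravi (2021), and Faury et al. (2022) give efficient strategies with good rates of regret. These results do not place a strategy within a factor $1+\varepsilon$ of the Bayes regret for an arbitrary prior.

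General partially observed control problems are PSPACE-hard (Papadimitriou and Tsitsiklis, 1987). The sampling method of Kearns, Mansour and Ng (2002) is exponential in the horizon, and the bounds of Hsu, Lee and Rong (2007) depend on a covering number of the reachable posteriors. Golowich, Moitra and Rohatgi (2023) obtain quasi-polynomial upper and lower bounds under an observability condition, with the number of hidden states part of the input. AmaniHamedani et al. (2026) give approximation schemes for Bayesian optimal stopping.

The closest precursor of our summary statistic is the Chebyshev approximation of the logistic likelihood by Huggins, Adams and Broderick (2017). Using that idea directly in a dynamic program gives $\exp\{C\log^{d+1}(n/\varepsilon)\}$ states, which is not polynomial in $n$. Result 2 separates $n$ from $\varepsilon$, and result 4 shows that for $d\ge3$ the quasi-polynomial factor that remains belongs to the problem itself. We know of no earlier result of either kind for this model.

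Section 2 constructs the summary, and Section 3 uses it to find strategies. Sections 4 and 5 contain the two hardness results. Section 6 has some further comments.

## 2. A finite summary of the history

In this section the design points $x_i=(c_i,z_i)$ may be chosen by any sequential rule, and $X_i$ denotes the $i$th response. After each response we draw an independent variable $\xi_i$, uniform on $[0,1)$.

Put $\psi(u)=\log(1+e^u)$ and $v=\psi''$. Since $|\psi'''|\le\psi''$,
$$e^{-|u|}v(c)\le v(c+u)\le e^{|u|}v(c).\tag{2.1}$$
Let $\varphi_c(u)=\psi(c+u)-\psi(c)-F(c)u$. The likelihood ratio of $\theta$ against $0$ is given by
$$\log L_t(\theta)=\sum_{i\le t}\{(X_i-F(c_i))\,z_i\cdot\theta-\varphi_{c_i}(z_i\cdot\theta)\}.\tag{2.2}$$

**Theorem 2.1:** There are a finite set $\mathcal Q$, an initial state $q_0$, an updating rule $q_t=\Psi(q_{t-1},x_t,X_t,\xi_t)$ and functions $\hat L_q:\Theta\to[0,\infty)$, all depending only on $d,B,n,\varepsilon$, such that:

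(i) $\log|\mathcal Q|\le C\{\log n+\log^{d+1}(1/\varepsilon)\}$;

(ii) for every design rule, every $\theta\in\Theta$ and every $t\le n$, the ratio $\Gamma_t=\hat L_{q_t}(\theta)/L_t(\theta)$ satisfies
$$E_\theta\big[(1+\Gamma_t)\,1\{|\log\Gamma_t|>\varepsilon\}\big]\le n^{-10}.$$

The idea is that most observations are taken in directions where $\theta$ is already well located. Their contribution to (2.2) is nearly quadratic. The other observations carry little information in total, so their contribution can be stored as a polynomial of low degree with few digits. We need two lemmas.

**Lemma 2.1:** For each real $c$ and integer $D\ge1$ there is a polynomial $p_c$ of degree at most $D$ with the following properties. If $|z|\le1$, then
$$|\varphi_c(z\cdot\theta)-p_c(z\cdot\theta)|\le Cv(c)e^{-D/C}\quad\text{on }\Theta,$$
and every coefficient of the polynomial $\theta\mapsto p_c(z\cdot\theta)$ is at most $C^Dv(c)$ in absolute value.

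**Proof:** We have $v(w)=1/\{4\cosh^2(w/2)\}$ and $|\cosh(a+ib)|\ge\cosh a\cos b$. With (2.1), this shows that $\varphi_c$ is analytic and bounded by $Cv(c)$ on the rectangle $|\mathrm{Re}\,u|\le B+1$, $|\mathrm{Im}\,u|\le1$.

Let $p_c$ be its Chebyshev interpolant on $[-B,B]$. For a function analytic and bounded by $M$ in the Bernstein ellipse with parameter $\varrho>1$, the interpolation error is at most $4M\varrho^{-D}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). This gives the first claim.

It follows that the Chebyshev coefficients of $p_c$ are at most $Cv(c)$. The coefficients of $T_j(z\cdot\theta/B)$, as a polynomial in $\theta$, have absolute sum at most $(3\sqrt d)^j$. This gives the second claim. ////

Let $u_i=\sqrt{v(c_i)}\,z_i$, and let $\bar u_i$ be a point of $(nd)^{-1}\mathbb Z^d$ within $1/n$ of $u_i$. Thus $|\bar u_i|\le1$. Put
$$V_t=I+\sum_{i\le t}\bar u_i\bar u_i^{\mathsf T},\qquad\mathcal N=\Theta\cap(nd)^{-1}\mathbb Z^d,\qquad\|y\|_V^2=y^{\mathsf T}Vy.$$
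Every point of $\Theta$ is within $1/n$ of $\mathcal N$. The next lemma uses the familiar Hellinger bound on likelihood ratios (compare Wong and Shen, 1995).

**Lemma 2.2:** There is an integer $\beta$, with $B+1\le\beta\le C\sqrt{\log n}$, such that for every rule and every $\theta\in\Theta$ the following has $P_\theta$-probability at least $1-n^{-11}$. For all $t\le n$ and $\theta'\in\mathcal N$,
$$\log L_t(\theta')\ge\log L_t(\theta)-2\quad\Longrightarrow\quad\|\theta'-\theta\|_{V_t}\le\beta-1 .$$

**Proof:** Bernoulli laws with logits $a$ and $a'$ have Hellinger affinity $\exp\{\psi(\frac{a+a'}2)-\frac12\psi(a)-\frac12\psi(a')\}$. By (2.1), therefore,
$$\{L_t(\theta')/L_t(\theta)\}^{1/2}\exp\Big\{\tfrac18e^{-B}\sum_{i\le t}(u_i\cdot(\theta'-\theta))^2\Big\}$$
is a nonnegative $P_\theta$-supermartingale starting at 1. By the maximal inequality and a union bound, with the stated probability it stays below $n^{11}|\mathcal N|$ for every $\theta'\in\mathcal N$. The hypothesis on $\theta'$ then gives $\sum_i(u_i\cdot(\theta'-\theta))^2\le C\log n$. Replacing $u_i$ by $\bar u_i$ and adding $|\theta'-\theta|^2$ preserves a bound of this form. ////

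We keep a copy $U$ of an earlier $V_t$, starting with $U=I$. We *refresh* it to $V_t$ whenever $\det V_t>2\det U$, a device from Abbasi-Yadkori, Pál and Szepesvári (2011). There are at most $J=\lceil d\log_2(n+1)\rceil$ refreshes.

Let $U_i$ be the copy in force at the $i$th observation. Then $U_i\preceq V_{i-1}\preceq2U_i$. Also $\det V_i/\det V_{i-1}=1+\|\bar u_i\|^2_{V_{i-1}^{-1}}\le2$. Hence, along every history,
$$\sum_{i\le n}v(c_i)\|z_i\|^2_{U_i^{-1}}\le\sum_{i\le n}\big(4\|\bar u_i\|^2_{V_{i-1}^{-1}}+2n^{-2}\big)\le8\log\det V_n+1\le C_0\log n.\tag{2.3}$$

Put $b=(J+1)\beta$. Let $h$ be the largest power of $\frac12$ with
$$e^Bb^3\sqrt h\;C_0\log n\le\varepsilon/4 .$$
Call the $i$th observation *local* if $\|z_i\|^2_{U_i^{-1}}\le h$, and *global* otherwise. By (2.3),
$$\sum_{i\text{ global}}v(c_i)\le A:=C_0h^{-1}\log n\le C\varepsilon^{-2}\log^{12}n.\tag{2.4}$$

Choose $D=\lceil C\log(A/\varepsilon)\rceil$ so large that $A$ times the factor $Ce^{-D/C}$ of Lemma 2.1 is at most $\varepsilon/4$. Let $k=\binom{D+d}{d}$ be the number of monomials of degree at most $D$. Let $K=\lceil C^DA\rceil$, with $C^D$ as in Lemma 2.1. A rounding unit $\eta$, the reciprocal of an integer, is chosen in the proof.

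The state is $q=(V,U,j,m,Q,P)$. Here $j$ counts the refreshes, $m\in\mathcal N$ estimates $\theta$, and $Q$ and $P$ are polynomials in $\theta$ of degrees at most 2 and $D$. Initially $V=U=I$ and the other components are zero. Define
$$\Theta_q=\{\theta\in\Theta:\|\theta-m\|_U\le(J+1-j)\beta\},\qquad\hat L_q(\theta)=e^{Q(\theta)+P(\theta)}\,1\{\theta\in\Theta_q\}.$$
On observing $X$ at $(c,z)$ and drawing $\xi$, we update the state as follows.

(a) Form $(X-F(c))\,z\cdot\theta$. If the observation is local, subtract the second-order Taylor polynomial of $\varphi_c(z\cdot\theta)$ about $m$. Round the coefficients to a fixed grid of mesh $\varepsilon/(Cn)$, changing the polynomial by at most $\varepsilon/(4n)$ on $\Theta$. Add the result to $Q$.

(b) If the observation is global, then for each coefficient $a$ of $-p_c(z\cdot\theta)$, add $\eta\lfloor a/\eta+\xi\rfloor$ to the corresponding coefficient of $P$. Truncate the result to $[-2K,2K]$.

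(c) Update $V$. If a refresh is due, replace $m$ by a maximizer of $Q+P$ over $\{\theta'\in\mathcal N:\|\theta'-m\|_U\le\beta\}$, breaking ties by a fixed rule. Then replace $U$ by $V$ and $j$ by $j+1$.

The random rounding in (b) is in the spirit of the counter of Morris (1978). It is needed because large offsets produce many tiny increments.

**Proof of Theorem 2.1:** *The regions decrease.* At a refresh, $U$ increases and $m$ moves by at most $\beta$ in the old norm, while the radius falls by $\beta$. So the new region lies in the old one.

*Approximation error.* Let $P^\circ$ be the sum of the polynomials $-p_{c_i}(z_i\cdot\theta)$ over the global observations so far. Let $\theta$ lie in the region in force at observation $t$, and hence in all earlier regions. For a local observation $i\le t$, with current estimate $m_i$, (2.1) bounds the Taylor error by
$$e^Bv(c_i)|z_i\cdot(\theta-m_i)|^3\le e^Bb^3\sqrt h\;v(c_i)\|z_i\|^2_{U_i^{-1}}.$$
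By (2.3) these errors total at most $\varepsilon/4$. By (2.4) and Lemma 2.1, so do the errors of the global observations. So do the rounding errors in (a). Therefore, along every history,
$$|Q(\theta)+P^\circ(\theta)-\log L_t(\theta)|\le3\varepsilon/4.\tag{2.5}$$

*Random rounding.* The variable $\eta\lfloor a/\eta+\xi\rfloor-a$ has mean zero, absolute value at most $\eta$, and variance at most $\eta|a|$. By (2.4) and Lemma 2.1, for each monomial the numbers $|a|$ total at most $K$. Its accumulated rounding error is thus a martingale with increments at most $\eta$ and total conditional variance at most $\eta K$.

Put $y=\varepsilon/(4kB^D)$. By the inequality of Freedman (1975), such a martingale ever exceeds $y$ in absolute value with probability at most
$$2\exp\{-y^2/(2\eta(K+y))\}\le2\exp\{-y^2/(4\eta K)\}.$$
Let $\mathcal E_1$ be the event that this happens for no monomial. On $\mathcal E_1$ no truncation occurs, and $|P-P^\circ|\le\varepsilon/4$ on $\Theta$.

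In any case $|P-P^\circ|\le T:=3kKB^D$, so (2.5) gives $\Gamma_t\le e^{T+1}$. Choose $\eta$ so that
$$(1+e^{T+1})\,2k\exp\{-y^2/(4\eta K)\}\le n^{-11}.$$
The logarithms of $T$, $K$, $1/y$ and $\log n$ are all at most $CD$. So we may take $\log(1/\eta)\le CD$.

*The region contains the true value.* Let $\mathcal E_2$ be the event of Lemma 2.2. We claim that on $\mathcal E_1\cap\mathcal E_2$ the true $\theta$ always satisfies $\|\theta-m\|_U\le\beta-1$. This holds initially.

Suppose it holds just before a refresh at time $t$, and take $\theta^\circ\in\mathcal N$ within $1/n$ of $\theta$. Since $\|\theta^\circ-\theta\|_U\le\sqrt{n+1}/n\le1$, the point $\theta^\circ$ is a candidate in (c). All candidates lie in the old region, where $Q+P$ is within $\varepsilon$ of $\log L_t$. Also $\log L_t$ is $t$-Lipschitz. The new estimate $m'$ therefore satisfies
$$\log L_t(m')\ge\log L_t(\theta^\circ)-2\varepsilon\ge\log L_t(\theta)-2 .$$
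Lemma 2.2 gives $\|m'-\theta\|_{V_t}\le\beta-1$, which proves the claim.

*Conclusion.* On $\mathcal E_1$, either $|\log\Gamma_t|\le\varepsilon$, or $\theta\notin\Theta_{q_t}$ and $\Gamma_t=0$. The second case cannot occur on $\mathcal E_2$. The expectation in (ii) is therefore at most
$$P_\theta(\mathcal E_2^c)+(1+e^{T+1})P_\theta(\mathcal E_1^c)\le2n^{-11}\le n^{-10}.$$

Let $\mathcal Q$ consist of the states reachable in at most $n$ steps. The components other than $P$ take at most $(n/\varepsilon)^C$ values. The polynomial $P$ takes at most $(4K/\eta+1)^k\le\exp(CD^{d+1})$ values. Finally, $D\le C\{\log\log(3n)+\log(1/\varepsilon)\}$ and $\{\log\log(3n)\}^{d+1}\le C\log n$. This gives (i). ////

## 3. Nearly optimal strategies

If we computed predictive probabilities from $\hat L_q$, an error of size $\varepsilon$ could be repeated at each of $n$ stages. We avoid this by letting the responses evolve as if $\theta=0$ and placing the likelihood in the cost. This is the reference probability method of filtering theory (Elliott, Aggoun and Moore, 1995).

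Put $H_{n+1}=0$. For states $q$ reachable in $t-1$ steps, let
$$H_t(q)=\int\min_a\Big\{\int\hat L_q(\theta)\,\ell(s,a,\theta)R(d\theta)+E_0\,H_{t+1}\big(\Psi(q,x(s,a),X,\xi)\big)\Big\}G(ds).\t\tag{3.1}$$
Under $E_0$, the response at $(c,z)$ is a success with probability $F(c)$. Let $\hat\tau$ be the strategy that selects a minimizing arm at each stage.

**Theorem 3.1:** Let $R$ be any prior on $\Theta$ and $G$ any covariate distribution. If the summary is built with $\varepsilon'=\varepsilon/4$ in place of $\varepsilon$, then $\hat\tau$ and $H_1(q_0)$ have accuracy $\varepsilon$. The selection at stage $t$ depends only on $t$, $S_t$ and $q_{t-1}$.

**Proof:** For any strategy $\tau$, which may use the whole history and the past $\xi_i$, put
$$\hat r(\tau)=E_0\sum_{t=1}^n\int\hat L_{q_{t-1}}(\theta)\,\ell(S_t,a_t,\theta)R(d\theta).$$
Under $P_0$, minimizing $\hat r$ is a Markov decision problem with state $(q_{t-1},S_t)$, and (3.1) is its backward recursion. Thus $\hat r(\hat\tau)=H_1(q_0)=\min_\tau\hat r(\tau)$.

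The history up to the $t$th selection has density $L_{t-1}(\theta)$ under $P_\theta$ relative to $P_0$. Hence
$$\hat r(\tau)=\int\sum_{t=1}^nE_\theta[\Gamma_{t-1}\,\ell(S_t,a_t,\theta)]\,R(d\theta).$$
Since $0\le\ell\le1$, Theorem 2.1(ii) gives, for every $\tau$,
$$\hat r(\tau)\le e^{\varepsilon'}r(\tau)+n^{-9},\qquad r(\tau)\le e^{\varepsilon'}\hat r(\tau)+n^{-9}.\tag{3.2}$$
Apply the first inequality to an optimal strategy and the second to $\hat\tau$. ////

To pass to finite precision we use a simple continuity property.

**Lemma 3.1:** If every success probability is changed by at most $\zeta$, then the regret and the worth of every strategy change by at most $3n^2\zeta$.

**Proof:** The two histories can be coupled to agree with probability at least $1-n\zeta$. Total loss and total reward lie in $[0,n]$, and each value of $\ell$ changes by at most $2\zeta$. ////

**Theorem 3.2:** A deterministic algorithm computes, from an instance, $n$ and $\varepsilon$, a randomized strategy and an estimate of $r^*$, both of accuracy $\varepsilon$, in time
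$$(Nn)^C\exp\{C\log^{d+1}(1/\varepsilon)\}.$$

**Proof:** Truncate the offsets to $|c|\le\lceil B+10\log n\rceil$. This changes success probabilities by at most $n^{-10}$, so Lemma 3.1 applies. Now $v(c)\ge n^{-C}$. Build the summary with $\varepsilon'=\varepsilon/20$.

The deterministic roundings in Section 2 require only some grid point within the stated tolerance. The coefficients in Lemma 2.1 may be replaced by close dyadic rationals. All of these quantities are obtained from elementary functions evaluated to polynomially many digits. Hence $\Psi$ is computable in time polynomial in $N$, $n$ and $1/\varepsilon$. For fixed $q$, $x$ and $X$, it is a step function of $\xi$ with at most $k$ jumps, all at dyadic points.

List the reachable states forward in time. Then evaluate (3.1) backward, with three dyadic substitutions:

- Replace each nonzero $\hat L_q(\theta)$ to within a factor $e^{\pm\varepsilon'}$. Its logarithm is at most $Cn+T\le(n/\varepsilon)^C$ in absolute value.
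- Replace $F(c)$ so that both it and $1-F(c)$ change by factors within $e^{\pm\varepsilon'/n}$.
- Replace $\ell$ by a value in $[0,1]$ within $n^{-10}$ of it.

The third substitution changes each regret by at most $n^{-9}$, and (3.2) holds for the new loss. All terms of $\hat r(\tau)$ are nonnegative, so the first two substitutions change it by a factor within $e^{\pm2\varepsilon'}$, for every $\tau$. The proof of Theorem 3.1 therefore still gives accuracy $\varepsilon$.

The recursion can now be carried out exactly, using common denominators of polynomial length. The total time is $|\mathcal Q|^C$ times a polynomial in $N$, $n$ and $1/\varepsilon$. ////

**Corollary 3.1:** Accuracy $\exp\{-(\log n)^{1/(d+1)}\}$ is attainable for all instances in time polynomial in $N$ and $n$.

**Remark:** With a fixed number of arms, continuous $R$ and $G$ cause no further difficulty. Truncate the offsets, and round $c$, $z$ and $\theta$ toward zero on a grid of mesh $n^{-C}$. By Lemma 3.1 the effect on regret is negligible. In the rounded model, the discarded digits of the covariate serve only as randomization. The result is an instance of length $n^C$, to which Theorem 3.2 applies once the cell probabilities are supplied.

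## 4. The worth in the one-parameter model

Some approximation is needed already in Clayton's model.

**Theorem 4.1:** Consider Clayton's model with $c=0$, a two-point prior, and $G$ finitely supported, all in $[-1,1]$. It is #P-hard to compute $W_n$ to within $2^{-k}$, where $n$ and $k$ are given in unary.

**Proof:** Counting the perfect matchings of a bipartite graph is #P-hard (Valiant, 1979). Take a graph with $n$ vertices on each side and $m$ edges, where $n$ is large. Give the edge $e=(i,j)$ the value $a_e=(n+1)^{i-1}+(n+1)^{n+j-1}$, and put $b^*=\sum_{i=0}^{2n-1}(n+1)^i$. A sequence of $n$ edges has total value $b^*$ exactly when it forms a perfect matching.

Let $\delta=(n+1)^{-10n}$, and let $G$ be uniform on the points $\delta a_e$. Let $\alpha=\pm\log2$, with prior odds $o=2^{n-1}e^{\delta b/3}$ on the plus sign, where $b\in\{b^*-1,b^*,b^*+1\}$. Write $\rho_\pm(s)=F(s\pm\log2)$ and $\lambda(s)=F(s)$. Direct calculation gives
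$$\mu(s):=\frac{1-\rho_+(s)}{1-\rho_-(s)}=\tfrac12e^{-s/3+O(s^2)},\qquad\frac{\rho_+(s)}{\rho_-(s)}=4\mu(s),\qquad\frac{\rho_+(s)-\lambda(s)}{\lambda(s)-\rho_-(s)}=2\mu(s).$$

Thus a failure nearly halves the odds, and a success nearly doubles them. Arm 1 has the larger posterior mean in every situation, except possibly at stage $n$ after $n-1$ failures on arm 1. By Theorem 3.3 of Clayton (1987), arm 1 is optimal whenever it has the larger posterior mean. Hence $W_n$ exceeds the easily computed worth of always using arm 1 by
$$\frac1{1+o}E\Big[\{\lambda(S_n)-\rho_-(S_n)\}\prod_{i<n}\{1-\rho_-(S_i)\}\Big(1-2o\prod_{i\le n}\mu(S_i)\Big)^+\Big].$$
Let $Z$ be the total value of $n$ independent uniform edges. The last expression equals
$$\frac{(2/3)^{n-1}\delta}{18(1+o)}\big\{E(Z-b)^++O(\delta n^2b^{*2})\big\}.$$

The second difference of $E(Z-b)^+$ at $b^*$ is $P(Z=b^*)$, which is $n!/m^n$ times the number of perfect matchings. The error term in braces is $o(m^{-n})$. Three values of $W_n$, each to $O(n\log n)$ digits, therefore determine the number of matchings. By Lemma 3.1 and continuity in the prior, the irrational data may be rounded to $O(n\log n)$ digits. ////

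## 5. The dependence on the accuracy

Theorem 4.1 leaves room for an algorithm that is polynomial in $1/\varepsilon$. We now exclude this when $d\ge3$. The exponential time hypothesis implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi and Zane, 2001).

**Theorem 5.1:** Let $d\ge3$ and $B\ge20$, and assume the exponential time hypothesis. Consider instances with two arms, one of them known.

(i) If $\kappa<d-1$, no algorithm estimates $r^*$ with accuracy $\varepsilon$ in time $(Nn)^{O(1)}\exp\{O(\log^\kappa(1/\varepsilon))\}$.

(ii) If $\kappa>1/(d-1)$, no algorithm estimates $r^*$ with accuracy $\exp\{-(\log n)^\kappa\}$ in time polynomial in $N$ and $n$.

We first turn a formula into a problem about line sums on a grid. We then express the line sums through the probability of a run of failures. Finally we build a bandit in which that probability determines the value of experimenting.

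Put $k=d-1\ge2$. Given a formula with $m$ clauses, let $D$ be the least multiple of 3 with $D^k\ge3m$. We may assume that $D$ is large. A *line* is a set of grid points along which one coordinate varies through its range. Hardness of line-sum problems is classical (Irving and Jerrum, 1994), but we need the following economical form.

**Lemma 5.1:** In time $2^{O(D)}$ one can construct an integer $H=2^{O(D)}$ and sets $\mathcal W_p\subset\mathbb Z\cap[-H,H]$, for $p\in\{0,\dots,D\}^k$, with the following property. The formula is satisfiable if and only if there are $\omega(p)\in\mathcal W_p$ whose sum along every line is zero.

**Proof:** Place the occurrences of variables at distinct points of $I=\{1,\dots,D\}^k$, with the three occurrences in each clause on a common line. Let $\pi$ be a permutation of $I$ that cycles through the occurrences of each variable and fixes the unused points.

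We can write $\pi=\pi_l\circ\cdots\circ\pi_1$, where $l=2k-1$ and each $\pi_i$ changes only one specified coordinate. This is the routing argument of Beneš (1965), which runs as follows. Write points as $(a,i)$, with $i$ the last coordinate. For each relation $\pi(a,i)=(a',i')$, draw an edge from $a$ to a copy of $a'$. The resulting bipartite multigraph is $D$-regular, so it has a proper edge coloring with $D$ colors. Send $(a,i)$ to $(a,\text{color})$, then to $(a',\text{color})$, then to $(a',i')$. Induction on $k$ applies to the middle step.

Give each $p\in I$ a label $(v_1(p),\dots,v_l(p))\in\{0,1\}^l$. Require that $v_{i+1}(\pi_i(p))=v_i(p)$ for all $i$ and $p$, where $v_{l+1}=v_1$. Require also that the values $v_1$ satisfy each clause. Such labels exist exactly when the formula is satisfiable, and each requirement concerns a single line.

Regard a label as an integer $0\le v<2^l$. Put $K=D2^{lD}$ and $H=D^kK^k$. For $p\in I$, let
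$$\mathcal W_p=\Big\{\sum_{i=1}^kK^{i-1}2^{l(p_i-1)}v:\ 0\le v<2^l\Big\}.$$
When such numbers are added along a line of $I$ in direction $i$, there are no carries in base $K$. The $i$th digit of the sum, read in base $2^l$, lists all the labels on that line.

If $p_i$ is the only zero coordinate of $p$, let $\mathcal W_p$ consist of the numbers $-u$, for $0\le u<K^k$, such that the $i$th digit of $u$ lists labels meeting the requirements on the line through $p$ in direction $i$. If $p$ has two or more zero coordinates, let $\mathcal W_p=\mathbb Z\cap[-H,H]$.

Zero line sums force all the requirements. Conversely, valid labels determine $\omega$ on $I$. If $p$ has exactly $j$ zero coordinates, define $\omega(p)$ as $(-1)^j$ times the sum of $\omega$ over the points of $I$ that agree with $p$ in its other coordinates. Then $\omega(p)\in\mathcal W_p$, and all line sums vanish. ////

Put $\nu=(D+1)^k$, $m_0=100\nu$ and $\Omega=10m_0$. A *probe* is a pair $x=(p,\omega)$ with $\omega\in\mathcal W_p$. Its weight is
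$$w_x=w_p^*+\Omega^{-D-2}\omega/H,\qquad\text{where }w_p^*=1+\Omega^{-1-p_1}.$$
Let $Y$ be the set of $y\in\{0,\dots,D\}^k$ with at least one zero coordinate, and let $\zeta=\exp\{1/(4kD^2)\}$. Define functions on $Y$ by
$$\phi_x(y)=w_x\zeta^{p\cdot y},\qquad\phi^*(y)=\sum_pw_p^*\zeta^{p\cdot y}.$$
Note that $0.9\le\phi_x\le1.5$.

A bar denotes the average over $Y$. We use the inner product
$$\langle f,g\rangle=\overline{fg}-e^{-12}\,\bar f\,\bar g,$$
whose norm satisfies $\frac12\overline{f^2}\le\|f\|^2\le\overline{f^2}$. Let $\mu$ be the minimum of $\|\sum_i\phi_{x_i}-\phi^*\|^2$ over lists of at most $m_0$ probes, with repetition allowed.

**Lemma 5.2:** If the formula is satisfiable, then $\mu=0$. Otherwise $\mu\ge\gamma:=2^{-\lceil CD\log D\rceil}$.

**Proof:** Given a list, let $W(p)$ be the total weight of its probes at $p$, minus $w_p^*$. Then $\sum_i\phi_{x_i}(y)-\phi^*(y)=\sum_pW(p)\zeta^{p\cdot y}$.

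On the face $y_i=0$, this function is obtained from the line sums of $W$ in direction $i$ by applying the Vandermonde matrix $(\zeta^{ab})_{0\le a,b\le D}$ in each remaining coordinate. The nodes $\zeta^a$ lie in $[1,2]$ and are at least $1/(4kD^2)$ apart. By Lagrange's formula, the entries of the inverse matrix are at most $(12kD^2)^D$ in absolute value. Every line sum is an integer multiple of $\Omega^{-D-2}/H$. So the squared norm is zero if all line sums vanish, and is at least $\gamma$ otherwise.

A solution in Lemma 5.1 gives a list of $\nu$ probes for which all line sums of $W$ vanish. Conversely, suppose that they all vanish, and let $n_p$ count the probes at $p$. Along a line in direction 1,
$$\sum_p(n_p-1)+\sum_p(n_p-1)\Omega^{-1-p_1}+\Omega^{-D-2}\sum\omega/H=0,$$
where the last sum is over the probes on the line. The coefficients of the powers of $\Omega^{-1}$ are at most $m_0=\Omega/10$ in absolute value, and all but the last are integers. Hence every $n_p$ equals 1. The list therefore gives a solution in Lemma 5.1. ////

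Take the constant in $\gamma$ so large that there are at most $1/\gamma$ probes, and put $\delta=\gamma^2$. Define
$$\rho_x(y)=\frac{\delta\phi_x(y)}{1+\delta\phi_x(y)},\qquad\rho_x^-=e^{-12}\bar\rho_x,$$
$$b_x=\langle\phi_x,\phi^*\rangle-\tfrac12\|\phi_x\|^2,\qquad\chi_x=\bar\rho_x-\rho_x^--\delta^2b_x .$$
Then $\delta/2\le\rho_x(y)\le2\delta$, $|b_x|\le5\nu$ and $\delta/3\le\chi_x\le3\delta$.

Consider the following game. A player selects probes sequentially and stops after a bounded number of them. Probe $x$ costs $\chi_x$ and succeeds with probability $\rho_x^-$. Let $M$ be the likelihood ratio of the outcomes under the probabilities $\rho_x(y)$ against $\rho_x^-$, averaged over $y\in Y$. On stopping, the player receives $(M-1)^+$. Let $u^*$ be the supremum of the expected receipt less costs.

**Lemma 5.3:** We have
$$u^*=\tfrac12\delta^2(\|\phi^*\|^2-\mu)+O(\nu^3\delta^3).$$
The value $u^*$ is attained by following a fixed list of at most $m_0$ probes and stopping at the first success.

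**Proof:** The ratio $M$ is a martingale that starts at 1. A success increases it, and a failure multiplies it by a factor in $[1-2\delta,1-\delta/4]$. It suffices to consider nonrandomized play. Let $x_1,x_2,\dots$ be the probes selected as long as only failures occur. Stopping on this path pays nothing.

Suppose that the first success occurs at step $t$ and produces the ratio $M_t$. The value of the game from then on is at most $M_t$, because $(M-1)^+\le M$.

If $t\le1/\delta$, this value is exactly $M_t-1$. Indeed $M_t\ge e^{12}(1-2\delta)^{1/\delta}\ge e^9$. Bringing the ratio below 1 would take at least $3/\delta$ further probes, at a cost of at least 1. Since $(M-1)^+=M-1+(1-M)^+$, stopping at once is optimal.

Put $f_t=\prod_{i<t}(1-\rho^-_{x_i})$ and
$$s_t=\rho^-_{x_t}M_t=\frac1{|Y|}\sum_{y\in Y}\rho_{x_t}(y)\prod_{i<t}\frac{1-\rho_{x_i}(y)}{1-\rho^-_{x_i}}\le\bar\rho_{x_t}(1-\delta/4)^{t-1}.$$
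The expected net receipt is at most $\sum_tg_t$, where
$$g_t=f_t\big(s_t-\bar\rho_{x_t}+\delta^2b_{x_t}+\rho^-_{x_t}1\{t>1/\delta\}\big).$$
Equality holds for lists of length at most $1/\delta$ if play stops at the first success.

For $m_0<t\le1/\delta$, we have $s_t-\bar\rho_{x_t}\le-\delta^2(t-1)/16<-5\nu\delta^2$. For $t>1/\delta$, we have $s_t-\bar\rho_{x_t}+\rho^-_{x_t}\le-\delta/10$. Thus $g_t<0$ for all $t>m_0$, which proves the second assertion.

For $t\le m_0$, expansion in $\delta$ gives
$$g_t=\delta^2\Big(b_{x_t}-\sum_{i<t}\langle\phi_{x_i},\phi_{x_t}\rangle\Big)+O(\nu^2\delta^3).$$
With $\phi=\sum_t\phi_{x_t}$, the main terms add up to
$$\delta^2\big(\langle\phi,\phi^*\rangle-\tfrac12\|\phi\|^2\big)=\tfrac12\delta^2\big(\|\phi^*\|^2-\|\phi-\phi^*\|^2\big).$$
Maximizing over lists completes the proof. ////

**Proof of Theorem 5.1:** *The bandit.* Let $n\ge\delta^{-10}$, $\varpi=\delta^2$ and $\eta=18/\{n\varpi(1-\varpi)\}$. The prior gives mass $1-\varpi$ to $\theta_-=(0,\dots,0,-20)$. It spreads mass $\varpi$ uniformly over the points $\theta_y=(y/(D\sqrt k),0)$, $y\in Y$.

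With probability $\frac12$, a subject's covariate is a uniformly chosen probe $x=(p,\omega)$. Arm 1 then has offset $\log(\delta w_x)$ and $z=(p/(4D\sqrt k),z_x)$. Its success probability at $\theta_y$ is $\rho_x(y)$. We choose $z_x$ so that its success probability at $\theta_-$ is $\rho_x^-$. This gives $11\le20z_x\le13$, so $|z|<1$. Arm 2 is known, with success probability
$$\rho_x^-+9\chi_x/(1-\varpi)\in[3\delta,30\delta].$$
On probes, then, arm 2 is the better arm for every parameter value.

The remaining subjects have a single covariate value, which we call a *wager*. Here arm 1 has the offset $c$ with $F(c)=\frac12+\eta$, and $z=(0,\dots,0,c/20)$. It succeeds with probability $\frac12+\eta$ at every $\theta_y$, and with probability $\frac12$ at $\theta_-$. Arm 2 is known, with success probability $\frac12+\varpi\eta$.

The *gain* of a strategy is its worth minus the worth of always using arm 2. If $\theta$ were known, the best gain would be $\frac n2\varpi(1-\varpi)\eta=9$. We show that the optimal gain is $9u^*+O(\nu\delta^3)$.

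*Upper bound on the gain.* Write $E_-$ for expectation under $\theta_-$. After $t$ stages, the likelihood ratio of the uniform mixture of the $\theta_y$ against $\theta_-$ is a product $M_tM_t'$. Here $M_t$ comes from the probes, as in the game, and $M'_t$ comes from the wagers.

Let $a_t\in[0,1]$ be the conditional probability, given the past, of using arm 1 if subject $t$ is a wager. The wagers contribute
$$\frac9n\sum_{t=1}^nE_-[(M_{t-1}M'_{t-1}-1)a_t]\le9E_-(M_nM_n'-1)^+,$$
because $(M_tM_t'-1)^+$ is a submartingale. The probes contribute at most $-9E_-\sum\chi_x$, where the sum is over the probes given arm 1.

Under the probability measure $M_n\,dP_-$, the wager responses on arm 1 are still fair coin tosses. So $M_n'$ has mean 1 and second moment at most $(1+4\eta^2)^n$. Therefore
$$E_-(M_nM_n'-1)^+\le E_-(M_n-1)^++E_-[M_n|M_n'-1|]\le E_-(M_n-1)^++C\eta\sqrt n .$$
Under $\theta_-$, the covariates, the wager responses and the responses on arm 2 merely randomize play in the game. Since $\eta\sqrt n\le C\delta^3$, the gain is at most $9u^*+C\delta^3$.

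*Lower bound on the gain.* Take the optimal list of Lemma 5.3. Let $T$ be the first stage by which its probes have appeared, in order, among the covariates. Then $ET\le2m_0/\gamma$. Use arm 1 at those appearances until a success occurs. If one occurs, use arm 1 on every wager after stage $T$. Use arm 2 in all other cases.

Given $T\le n$, the gain is
$$9(1-T/n)\,E_-(M-1)^+-9E_-\sum\chi_x-O(\varpi m_0\delta),$$
where the last term is the cost of the probes under the $\theta_y$. Given $T>n$, the gain is at least $-Cm_0\delta$. Now $E_-(M-1)^+\le1$ and $P(T>n)\le ET/n\le\delta^9$. So the gain is at least $9u^*-C\nu\delta^3$.

*Conclusion.* By Lemma 5.3,
$$r^*=9-\tfrac92\delta^2(\|\phi^*\|^2-\mu)+O(\nu^3\delta^3).$$
By Lemma 3.1, this remains true when the design points and parameter values are rounded to $O(\log n)$ digits. The instance can then be written down in time $n^{O(1)}$. Since $\nu^3\delta=o(\gamma)$, an estimate of accuracy $\delta^3$ distinguishes $\mu=0$ from $\mu\ge\gamma$. By Lemma 5.2, it decides whether the formula is satisfiable.

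For (i), take $n=\delta^{-10}$ and $\varepsilon=\delta^3$. Both $\log n$ and $\log(1/\varepsilon)$ are $O(D\log D)$. The supposed algorithm would decide satisfiability in time $2^{o(D^k)}=2^{o(m)}$.

For (ii), we may assume $1/k<\kappa<1$. Take the least $n$ with $(\log n)^\kappa\ge3\log(1/\delta)$. Then $n\ge\delta^{-10}$ for large $D$, and $\log n=o(D^k)$. The same contradiction follows. ////

**Remark:** The regret of a given strategy can be estimated to within $\varepsilon$, with high probability, from $O(n^2/\varepsilon^2)$ simulated trials. Under the randomized form of the hypothesis, Theorem 5.1 therefore also applies to algorithms that only carry out a strategy of the stated accuracy.

## 6. Additional Comments

Let $d\ge3$ and $B\ge20$. Corollary 3.1 and Theorem 5.1(ii) nearly locate the limit of polynomial-time computation. Accuracy $\exp\{-(\log n)^\kappa\}$ is attainable for $\kappa\le1/(d+1)$, and under the exponential time hypothesis it is not attainable for $\kappa>1/(d-1)$. We have not determined the exact exponent.

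Nor have we decided whether time polynomial in $1/\varepsilon$ suffices when $d\le2$, or when the offsets are bounded. For Clayton's own model, with a prior of bounded support, our results give time $(Nn)^C(1/\varepsilon)^{C\log(1/\varepsilon)}$ together with #P-hardness at high precision.

The proof of Theorem 3.1 uses nothing about $\ell$ except that it lies in $[0,1]$, and the loss may vary from stage to stage. The same summary therefore serves other sequential designs based on logistic regression, such as dose finding or a trial that ends in a treatment recommendation.

Finally, the powers of $n$ in our bounds grow with $d$, and the constants grow quickly with $B$. The results classify the problem; we do not claim that the algorithm is practical as it stands.
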